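\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cl}{\mathrm{cl}\,}
\newcommand{\cone}{\mathrm{cone}\,}
\newcommand{\clco}{\overline{\mathrm{conv}}\,}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\epi}{\mathrm{epi}\,}
\newcommand{\gph}{\mathrm{gph}\,}
\newcommand{\ip}[2]{\left\langle #1,\, #2\right\rangle}
\newcommand{\set}[2]{\left\{#1\,\left\vert\; #2\right.\right\}}
\newcommand{\Epi}[2]{{#1}\mbox{-}\mathrm{epi}{\,#2}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the horizon cone criterion for the $K$-epigraph}
\author{Claude}
\date{Autonomous unpublished manuscript}

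\begin{document}
\maketitle

\begin{abstract}
\noindent
Gissler and Hoheisel proved that the $K$-epigraph of a $K$-convex, $K$-closed map is the closed convex hull of its graph exactly when the horizon cone of that hull contains $\{0\}\times K$. We derive this theorem from the definitions, with one limit for each implication and with no conjugacy or separation. We also give a short proof of their affine majorant criterion, extended from scalar functions to vector-valued maps.
\end{abstract}

\bigskip
\noindent
{\bf MSC2020 Subject Classification:} 52A20, 52A41, 90C25

\section{Introduction}\label{sec:Intro}

\paragraph{Motivation}
The closed convex hull of a parabola is the whole region on and above it. Burke, Gao and Hoheisel \cite[Corollary 9]{BGH 18} established the matrix analogue for $X\mapsto\frac12XX^T$, with `above' understood in the semidefinite order. This led Gissler and Hoheisel \cite{GiH 21} to ask which maps $F$ and cones $K$ satisfy
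\begin{equation}\label{eq:Q}
\Epi{K}{F}=\clco(\gph F).
\end{equation}
Their main theorem \cite[Theorem 32]{GiH 21}\footnote{All numbers and comparisons refer to the arXiv version of July 2021, whose introduction calls this result Theorem~34. We make no claims about the revised manuscript of March 2022.} says that, for a closed convex cone $K$ and a proper, $K$-convex, $K$-closed map $F$, identity \eqref{eq:Q} is equivalent to
\[
\{0\}\times K\subset[\clco(\gph F)]^\infty .
\]
The purpose of this note is to prove this equivalence with no auxiliary results.

\paragraph{Related work}
For the general theory of $K$-convex maps see Pennanen \cite{Pen 99}, and for a recent account of their role in composite functions see Vielma \cite{Vie 26}.

The only earlier proof of the theorem known to us is the one in \cite{GiH 21}. It first establishes the formula $\Epi{K}{F}=\cl(\clco(\gph F)+\{0\}\times K)$ \cite[Proposition 31]{GiH 21} by means of support functions, biconjugation, and the description of the conjugate of a sum as a closed infimal convolution \cite[Theorem 16.4]{Roc 70}. It then applies two rules for horizon cones \cite[Theorem 3.6, Exercise 3.12]{RoW 98}. Our proof does without the formula, and hence without the duality theory behind it. Each of the two rules is replaced by an explicit sequence.

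The devices we use are not new. Passing to the limit in $(1-t_k)p+t_kz_k$ is the classical way to show that horizon directions of a closed convex set are recession directions, see \cite[Theorem 8.2]{Roc 70} and \cite[Theorem 3.6]{RoW 98}. Similar limits occur in the proofs of \cite[Theorem 2]{BGH 18} and \cite[Lemma 45]{GiH 21}. Adding horizon directions directly to points of the graph is a step in the proof of \cite[Corollary 35]{GiH 21}, a result deduced there from the main theorem. Our contribution is the observation that such elementary steps already prove the theorem itself.

\paragraph{Road map and contributions}
Section \ref{sec:Prelim} contains only definitions. The main theorem is proved in Section \ref{sec:Char}, in a form that applies to every cone and every map with nonempty domain (Theorem \ref{th:Main}). The remaining sections are complements, on which that proof does not depend. Section \ref{sec:Aff} extends the other theorem of \cite{GiH 21}, on affine majorants of scalar functions, to the same generality. Section \ref{sec:Suff} deduces the general sufficient condition of \cite{GiH 21} under fewer hypotheses, and Section \ref{sec:Ex} gives two examples.

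\medskip
\noindent
{\em Notation:} The symbols $\bE,\bE_1,\bE_2$ stand for Euclidean spaces. We write $\clco S$ for the smallest closed convex set containing $S$, and $\cone S$ for the smallest convex cone containing $S$. The symmetric $n\times n$ matrices form the space $\bS^n$, and the positive semidefinite ones form the cone $\bS^n_+$.

\section{Preliminaries}\label{sec:Prelim}

By a {\em cone} we mean a nonempty set $K\subset\bE$ with $tK\subset K$ for all $t\geq0$; in particular, $0\in K$. Its {\em polar} is $K^\circ:=\set{u\in\bE}{\ip{u}{v}\leq 0\ \ \forall v\in K}$. For any set $C\subset\bE$, the {\em horizon cone} is
\[
C^\infty:=\set{w\in\bE}{t_kz_k\to w\ \text{ for some } z_k\in C \text{ and } t_k\downarrow 0}.
\]

\begin{definition}[{\cite[Definition 8]{GiH 21}}]
Let $K\subset\bE_2$ be a cone, let $D\subset\bE_1$, and let $F:D\to\bE_2$ have graph $\gph F:=\set{(x,F(x))}{x\in D}$. The set
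\[
\Epi{K}{F}:=\set{(x,y)\in D\times\bE_2}{y-F(x)\in K}
\]
is the {\em $K$-epigraph} of $F$. The map $F$ is called {\em proper}, {\em $K$-convex} or {\em $K$-closed} when this set is nonempty, convex or closed, respectively.
\end{definition}

\noindent
Thus $F$ is proper exactly when $D\neq\emptyset$. The extended-valued maps $\bE_1\to\bE_2^\bullet$ of \cite{GiH 21} are covered by taking $D=\dom F$. Putting $v=y-F(x)$, the definition reads
\begin{equation}\label{eq:Epi}
\Epi{K}{F}=\set{p+(0,v)}{p\in\gph F,\ v\in K}.
\end{equation}

\section{When does the graph generate the \boldmath{$K$}-epigraph?}\label{sec:Main}

\subsection{The horizon cone criterion}\label{sec:Char}

We treat the two inclusions in \eqref{eq:Q} separately. The horizon cone governs one of them, and $K$-convexity and $K$-closedness are needed only for the other.

\begin{theorem}\label{th:Main}
Let $K\subset\bE_2$ be a cone, let $F:D\subset\bE_1\to\bE_2$ be proper, and put $C:=\clco(\gph F)$. Then
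\begin{equation}\label{eq:Incl}
\Epi{K}{F}\subset C\quad\Longleftrightarrow\quad\{0\}\times K\subset C^\infty .
\end{equation}
If $F$ is also $K$-convex and $K$-closed, then
\begin{equation}\label{eq:Equal}
\Epi{K}{F}=C\quad\Longleftrightarrow\quad\{0\}\times K\subset C^\infty .
\end{equation}
\end{theorem}

\begin{proof}
`$\Rightarrow$' in \eqref{eq:Incl}: Let $v\in K$ and pick $p\in\gph F$. The points $z_k:=p+(0,kv)$ lie in $\Epi{K}{F}\subset C$, and $\frac1kz_k\to(0,v)$. Hence $(0,v)\in C^\infty$.

\smallskip
\noindent
`$\Leftarrow$' in \eqref{eq:Incl}: Let $p\in\gph F\subset C$ and $v\in K$. Choose $z_k\in C$ and $t_k\downarrow0$ with $t_kz_k\to(0,v)$. Then
\[
(1-t_k)p+t_kz_k\;\longrightarrow\;p+(0,v).
\]
Once $t_k\leq1$, the points on the left lie in the convex set $C$. As $C$ is closed, so does their limit. By \eqref{eq:Epi}, $\Epi{K}{F}\subset C$.

\smallskip
\noindent
If $F$ is $K$-convex and $K$-closed, then $\Epi{K}{F}$ is a closed convex set containing $\gph F$. It therefore contains $C$, and \eqref{eq:Incl} becomes \eqref{eq:Equal}.
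\end{proof}

\begin{remark}
a) Equivalence \eqref{eq:Equal} is \cite[Theorem 32]{GiH 21}. Properness is tacit in that statement and enters its proof through \cite[Proposition 31]{GiH 21}. It cannot be omitted: for $D=\emptyset$ the sets $\Epi{K}{F}$, $C$ and $C^\infty$ are all empty, so \eqref{eq:Equal} fails.

\smallskip
\noindent
b) The proof uses neither the inner product nor finite dimension. With the same definitions, it is valid word for word in real topological vector spaces, locally convex or not.
\end{remark}

\subsection{The affine majorant criterion}\label{sec:Aff}

For $u\in\bE_2$, let $\ip{u}{F}$ be the function $x\mapsto\ip{u}{F(x)}$ on $D$. An {\em affine majorant} of a real function $\varphi$ on $S\subset\bE_1$ is a function $\ip{a}{\cdot}+\beta$ that is at least $\varphi$ at every point of $S$. In this subsection we use one standard fact: the closed convex hull of a subset of a Euclidean space is the intersection of the closed half-spaces containing that subset \cite[Corollary 11.5.1]{Roc 70}. The argument below is a vector-valued form of the separation step in the proof of \cite[Theorem 38]{GiH 21}. It reflects the classical polarity between barrier and recession cones \cite[Corollary 14.2.1]{Roc 70}.

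\begin{theorem}\label{th:Aff}
Let $K\subset\bE_2$ be a cone and let $F:D\subset\bE_1\to\bE_2$ be proper. The following are equivalent:
\begin{itemize}
\item[i)] $\Epi{K}{F}\subset\clco(\gph F)$;
\item[ii)] for every $u\in\bE_2\setminus K^\circ$, the function $\ip{u}{F}$ has no affine majorant on $D$.
\end{itemize}
If $F$ is $K$-convex and $K$-closed, both are equivalent to \eqref{eq:Q}.
\end{theorem}

\begin{proof}
Every closed half-space of $\bE_1\times\bE_2$ has the form
\[
H=\set{(x,y)}{\ip{u}{y}\leq\ip{a}{x}+\beta}.
\]
Hence i) says that each set $H$ of this form that contains $\gph F$ also contains $\Epi{K}{F}$. Now $H\supset\gph F$ means that $\ip{a}{\cdot}+\beta$ is an affine majorant of $\ip{u}{F}$ on $D$. Suppose this holds. If $u\in K^\circ$, then $H\supset\Epi{K}{F}$ by \eqref{eq:Epi}. If instead $\ip{u}{v}>0$ for some $v\in K$, then for fixed $p\in\gph F$ the point $p+(0,kv)\in\Epi{K}{F}$ lies outside $H$ when $k$ is large. This proves the equivalence of i) and ii). The last claim holds because a closed convex $K$-epigraph contains $\clco(\gph F)$.
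\end{proof}

\begin{corollary}[{\cite[Theorem 38]{GiH 21}}]
A proper, lower semicontinuous, convex function $f:\bE\to\R\cup\{+\infty\}$ satisfies $\epi f=\clco(\gph f)$ exactly when it has no affine majorant on $\dom f$.
\end{corollary}

\begin{proof}
Take $K=\R_+$ and $F=f|_{\dom f}$ in Theorem \ref{th:Aff}. The functions in ii) are the positive multiples of $F$.
\end{proof}

\subsection{A sufficient condition}\label{sec:Suff}

Condition ii) can often be checked on subsets of $D$ that $F$ maps into a line.

\begin{corollary}\label{cor:Suff}
Let $K=\cl(\cone L)$ for some $L\subset\bE_2$, and let $F:D\subset\bE_1\to\bE_2$ be proper, $K$-convex and $K$-closed. Suppose that for each $v\in L\setminus\{0\}$ there are a set $S_v\subset D$ and a function $\varphi_v:S_v\to\R$ with no affine majorant on $S_v$ such that
\[
F(x)=\varphi_v(x)\,v\quad\forall x\in S_v.
\]
Then \eqref{eq:Q} holds.
\end{corollary}

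\begin{proof}
Let $u\notin K^\circ$. Some $v\in L$ has $\ip{u}{v}>0$, since otherwise the closed convex cone $\set{y}{\ip{u}{y}\leq0}$ would contain $L$, hence $K$. On $S_v$ we have $\ip{u}{F}=\ip{u}{v}\varphi_v$, which has no affine majorant. Now apply Theorem \ref{th:Aff}.
\end{proof}

\noindent
With $\varphi_v=\ip{v}{F}/\|v\|^2$, this contains \cite[Lemma 45]{GiH 21}. That lemma assumes in addition that $S_v$ is convex, that $\varphi_v$ is nonnegative and lower semicontinuous on $S_v$, that $L\subset F(D)$, and that $K\subset-K^\circ$.

\subsection{Examples}\label{sec:Ex}

\subsubsection{The Gram map}

Let $F(X)=\frac12XX^T$ on $\R^{n\times m}$ and $K=\bS^n_+=\cone\set{zz^T}{z\in\R^n}$. The set
\[
\Epi{K}{F}=\bigcap_{z\in\R^n}\set{(X,Y)}{\tfrac12\|X^Tz\|^2\leq z^TYz}
\]
is closed and convex. For $z\neq0$ and the first unit vector $e_1\in\R^m$, we have $F(tze_1^T)=\frac{t^2}{2}zz^T$ for all $t\in\R$. Since $t^2/2$ has no affine majorant on $\R$, Corollary \ref{cor:Suff} gives \eqref{eq:Q}. This is the identity from \cite[Corollary 9]{BGH 18} mentioned in the introduction.

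\subsubsection{An obtuse cone}

Let $b_1=(1,0)$, $b_2=(-1,1)$ and $K=\cone\{b_1,b_2\}$, and define $F:\R^2\to\R^2$ by $F(x)=x_1^2b_1+x_2^2b_2$. The set
\[
\Epi{K}{F}=\set{(x,y)}{y_1+y_2\geq x_1^2,\ y_2\geq x_2^2}
\]
is closed and convex. Corollary \ref{cor:Suff}, with $L=\{b_1,b_2\}$ and $S_{b_i}$ the $i$-th coordinate axis, gives \eqref{eq:Q}. Yet $\ip{b_1}{b_2}=-1$, so $K\not\subset-K^\circ$.

Hence $K\subset-K^\circ$ is not necessary for \eqref{eq:Q}, contrary to \cite[Corollary 37]{GiH 21}. That corollary rests on \cite[Proposition 36]{GiH 21}, whose proof applies \eqref{eq:Equal} to $\ip{u}{F}$, $u\in K$, before this function is known to be convex and closed. Only \eqref{eq:Incl} is available at that point, and in our example $\ip{b_1}{F}(x)=x_1^2-x_2^2$ is indeed not convex. The two theorems of \cite{GiH 21} are unaffected.

\end{document}
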